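\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\e{{\rm e}}
\def\d{{\rm d}}
\def\pf{\vspace{3mm}\noindent{\bf Proof.} }

\begin{document}
\title{Totally Asymmetric Exclusion Process with a Fractional Number of Hops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nagao and Sasamoto expressed the probability that the leftmost of $N$
particles in the totally asymmetric simple exclusion process has made at
least $M$ hops as a modified random matrix integral, which they continued
analytically in $M$. We ask whether it is still a probability when $M$ is
not an integer. We show that the hopping times, a Markov chain indexed by
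$M$, embed in an explicit Markov process with a continuous index. For every
initial configuration the continuation is a distribution function of this
process, provided that $M$ is at least the number of holes between the
outermost particles. More generally, the Sch\"utz-type determinant built from
a subordinator is a Markov kernel for all $N$ and all times if and only if the
L\'evy measure has a completely monotone density. For the step initial
condition the one-point law can also be continued in $N$. We prove that the
resulting Fredholm determinant is a log-concave distribution function for all
real $M,N>0$, including those for which the underlying ensemble is signed.
\end{abstract}

[Keywords: asymmetric exclusion process, random matrices, infinite
divisibility, Toeplitz determinants]

\newpage

In the totally asymmetric simple exclusion process (TASEP), particles on
$\mathbb{Z}$ hop to the right at rate one unless they are blocked.
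Johansson\cite{Johansson2000} showed that, for the step initial condition,
the time of the $M$th hop of the $N$th particle is distributed as the largest
eigenvalue of an $N\times N$ complex Wishart matrix with $M$ degrees of
freedom.

Nagao and Sasamoto\cite{NS} treated arbitrary initial positions
$y_1<\cdots<y_N$. By summing Sch\"utz's Green function\cite{Schuetz}, they
found that the leftmost particle has made at least $M$ hops by time $t$ with
probability
\begin{align}
\label{NSdet}
P_y(M;t)&=\det[F_{k-j+1}(y_1-y_j+M+k-1;t)]_{j,k=1}^N,\\
\label{Fdef}
F_n(m;t)&=\e^{-t}\sum_{l=0}^\infty\frac{(n)_l}{l!}\,
\frac{t^{m+l}}{\Gamma(m+l+1)}.
\end{align}
They rewrote (\ref{NSdet}) as the modified random matrix integral
\begin{equation}
\label{NSint}
\frac{1}{\prod_{j=1}^N j!}\int_{[0,t]^N}\prod_{j<k}(t_j-t_k)\,
\det[F_{1-j}(y_1-y_j+M-1;t_k)]\prod_{k=1}^N\d t_k,
\end{equation}
which they defined for $M\le y_N-y_1$ by analytic continuation in $M$.
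By Andr\'eief's identity, (\ref{NSint}) equals (\ref{NSdet}) for all real
$M>y_N-y_1$. The continuation is therefore the entire function
$M\mapsto P_y(M;t)$.

In \cite{NS} the continuation is only a means of reaching small integers $M$.
Is $P_y(M;t)$ the probability of an event when $M$ is not an integer?
Random matrix theory suggests that it is not. By Gindikin's
theorem\cite{Gindikin}, the complex Wishart distribution exists only for
\begin{equation}
\label{Gind}
M\in\{0,1,\ldots,N-1\}\cup(N-1,\infty).
\end{equation}
For $N\ge2$ it is thus not infinitely divisible, and the matrix cannot be
built up from small fractions of a column.

As far as we know, later work has not addressed the question. Determinantal
transition kernels for the hopping times and their relatives were found by
Warren\cite{Warren}, Johansson\cite{Johansson2010}, and Dieker and
Warren\cite{DW}. Such determinants have been turned into Fredholm
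determinants for general initial data\cite{MQR,MR}. In the particle systems of
these papers the number of exponential or geometric steps is an integer. For
the step initial condition, the $z$-measures and the Whittaker kernel of
Borodin and Olshanski\cite{BOl} continue the ensemble in both $M$ and $N$.
For real $M,N>0$, however, the $z$-measure is positive only if $M$ and $N$ lie
between the same two consecutive integers, or if $N$ is an integer and
(\ref{Gind}) holds, or vice versa.

In this paper we show that the answer is nevertheless affirmative. One hop of
TASEP is the time-one kernel of an explicit Markov semigroup, and we determine
all subordinators for which the corresponding determinants are Markov kernels
(Theorem \ref{thm:semigroup}). It follows that $P_y(M;\cdot)$ is a distribution
function for every real $M\ge y_N-y_1-N+1$, and that all these laws are
realized by one increasing process (Theorem \ref{thm:hops} and Corollary
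\ref{cor:hops}). For the step initial condition we then let $N$ be real too,
and prove that the one-point formula is a distribution function on the whole
quadrant $M,N>0$ (Theorem \ref{thm:both} and Corollary \ref{cor:both}).

Our construction uses a move in which a coordinate that is overtaken makes a
further exponential jump. Related rules occur in the $q=0$ case of the $q$-Hahn
PushTASEP of Corwin, Matveev and Petrov\cite{CMP}, and in the generalized
TASEPs of \cite{DPPP,KPS}. These are deformations of TASEP, and they are the
closest models known to us. The point here is that a suitable mixture of such
moves is the logarithm of the undeformed dynamics.

\medskip
We first recall the hopping times. Number the holes to the right of particle
$1$ as $1,2,\ldots$ from the left. Particle $j$ starts to the right of
\begin{equation}
\label{hj}
h_j=y_j-y_1-j+1
\end{equation}
of them. Let $T_j(m)$ be the time at which particle $j$ exchanges places with
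hole $m$, with $T_j(m)=0$ for $m\le h_j$ and $T_{N+1}=0$. Then
\begin{equation}
\label{LPP}
T_j(m)=\max\{T_j(m-1),T_{j+1}(m)\}+E_{j,m},\qquad m>h_j,
\end{equation}
and $T_1(m)$ is the time of the $m$th hop of the leftmost particle. Here and
below, the letter $E$ denotes independent exponential variables of mean one.

We define two kinds of Markov kernel $\tau\mapsto\tau'$ on
$W_N=\{\tau_1\ge\cdots\ge\tau_N\ge0\}$. The kernel $Q$ is one step of
(\ref{LPP}):
\begin{equation}
\label{Qrule}
\tau'_N=\tau_N+E_N,\qquad \tau'_k=\max\{\tau_k,\tau'_{k+1}\}+E_k\quad(k<N).
\end{equation}
The {\it avalanche} $A_{j,v}$, for $1\le j\le N$ and $v>0$, leaves
$\tau_{j+1},\ldots,\tau_N$ fixed, sets $\tau'_j=\tau_j+E_j/v$, and for
$k=j-1,\ldots,1$ sets
\begin{equation}
\label{Arule}
\tau'_k=\begin{cases}\tau'_{k+1}+E_k/v,&\tau'_{k+1}>\tau_k,\\
\tau_k,&\tau'_{k+1}\le\tau_k.\end{cases}
\end{equation}

Let $f=(f_1,\ldots,f_N)$ be a vector of smooth functions on $[0,\infty)$, each
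bounded together with all its derivatives. We put $r_j=(-\partial)^{j-1}f$ and
\begin{equation}
\Psi_f(\tau)=\det[(-\partial)^{j-1}f_k(\tau_j)]_{j,k=1}^N
=r_1(\tau_1)\wedge\cdots\wedge r_N(\tau_N).
\end{equation}
The basic observation is that a whole avalanche acts on $\Psi_f$ like a free
jump of a single coordinate.

\begin{lemma}
\label{lem:key}
Let $\tilde r_j(x)=\E\,r_j(x+E/v)$ and $\tau\in W_N$.

(a) $A_{j,v}\Psi_f(\tau)$ is obtained from $\Psi_f(\tau)$ by replacing the row
$r_j(\tau_j)$ by $\tilde r_j(\tau_j)$.

(b) $Q\Psi_f(\tau)=\tilde r_1(\tau_1)\wedge\cdots\wedge\tilde r_N(\tau_N)$,
with $v=1$.
\end{lemma}

\pf
Integration by parts gives
\begin{equation}
\label{parts}
\tilde r_j=v(r_{j-1}-\tilde r_{j-1}).
\end{equation}
Let $\tau'_j=\tau_j+E_j/v$, and define $\tau'_{j-1},\ldots,\tau'_1$ by
(\ref{Arule}) in case (a) and by (\ref{Qrule}) in case (b). Put $\rho_k=r_k$ in
case (a) and $\rho_k=\tilde r_k$ in case (b). Both statements follow from
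\begin{equation}
\label{Hj}
H_j\equiv\E[r_1(\tau'_1)\wedge\cdots\wedge r_j(\tau'_j)]
=\rho_1(\tau_1)\wedge\cdots\wedge\rho_{j-1}(\tau_{j-1})\wedge\tilde r_j(\tau_j),
\end{equation}
which we prove by induction on $j$. For $j=1$ it is the definition of
$\tilde r_1$.

For $j\ge2$ write $x=\tau_{j-1}$ and
$\omega=\rho_1(\tau_1)\wedge\cdots\wedge\rho_{j-2}(\tau_{j-2})$. Given a value
$\tau'_j\le x$, the conditional expectation of the wedge product is
\[
\omega\wedge\rho_{j-1}(x)\wedge r_j(\tau'_j).
\]
Indeed, nothing else moves in case (a), and the induction hypothesis applies in
case (b).

Given the event $\tau'_j>x$, in both cases the pair $(\tau'_j,\tau'_{j-1})$ has
the density $v^2\exp(-v(\tau'_{j-1}-x))$ on $x<\tau'_j<\tau'_{j-1}$. The
remaining coordinates depend on this pair only through $\tau'_{j-1}$. We
integrate over $\tau'_j$ first:
\[
\int_x^{\tau'_{j-1}}r_j(u)\,\d u=r_{j-1}(x)-r_{j-1}(\tau'_{j-1}).
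\]
The second term repeats the preceding factor of the wedge product and drops
out. The conditional expectation is therefore
\[
vH_{j-1}\wedge r_{j-1}(x)
=v\,\omega\wedge\tilde r_{j-1}(x)\wedge r_{j-1}(x)
=\omega\wedge\rho_{j-1}(x)\wedge\tilde r_j(x).
\]
The last equality holds by (\ref{parts}) for either meaning of $\rho_{j-1}$.
Since $\tilde r_j(x)=\E[r_j(\tau'_j)\mid\tau'_j>x]$, the two cases combine to
give (\ref{Hj}).
\qed

\medskip
To recover probabilities from the functions $\Psi_f$, we use

\begin{lemma}
\label{lem:inv}
Let $I_1>\cdots>I_N$ be disjoint compact intervals in $(0,\infty)$, let
$\chi_k$ be smooth with support in $I_k$, and let
\begin{equation}
\label{fk}
f_k(x)=\int_x^\infty\frac{(t-x)^{k-1}}{(k-1)!}\chi_k(t)\,\d t.
\end{equation}
Then $\Psi_f(\tau)=\prod_k\int_{\tau_k}^\infty\chi_k(t)\,\d t$ on $W_N$.
Consequently the law of a random point $\tau\in W_N$ is determined by the
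numbers $\E\Psi_f(\tau)$.
\end{lemma}

\pf
The stated factors are the diagonal entries of the matrix. The entry $(j,k)$
vanishes if $\tau_j$ lies to the right of $I_k$, and for $j>k$ it vanishes
unless $\tau_j\in I_k$. If all entries with $j>k$ vanish, the formula is clear.
Otherwise $\tau_j\in I_k$ for some $j>k$, so that $\tau_1,\ldots,\tau_j$ lie to
the right of $I_j,\ldots,I_N$. The matrix then has a zero block of size
$j\times(N-j+1)$ containing the entry $(j,j)$, and both sides are zero.

For a random point it follows that
\begin{equation}
\label{cdf}
\E\Psi_f(\tau)=\int\P[\tau_1\le t_1,\ldots,\tau_N\le t_N]
\prod_{k=1}^N\chi_k(t_k)\,\d t_k.
\end{equation}
This determines the distribution function almost everywhere on $W_N$, and then
everywhere on $W_N$ by right continuity. For other $t$, one may replace $t_k$ by
$\min_{l\le k}t_l$.
\qed

\medskip
For a probability measure $\mu$ on $[0,\infty)$, write
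$\mu f(x)=\int f(x+u)\mu(\d u)$. We call a Markov kernel $P$ on $W_N$ the
{\it determinantal kernel} of $\mu$ if
\begin{equation}
\label{detker}
P\Psi_f=\Psi_{\mu f}\qquad\text{for all }f.
\end{equation}
By Lemma \ref{lem:inv} there is at most one. For the functions (\ref{fk}) we
have
\begin{equation}
\label{entry}
(-\partial)^{j-1}\mu f_k(x)=\int\chi_k(t)\,\partial_t^{\,j-k}\mu([0,t-x])\,\d t,
\end{equation}
where derivatives are taken in the sense of distributions and $\partial^{-1}$ is
integration from $-\infty$. Thus, in the interior of $W_N$, the kernel has the
form $\det[\partial^{j-k}\mu(\tau'_k-\tau_j)]$ familiar from
\cite{Schuetz,Warren,Johansson2010}. Its existence is a question of positivity,
which our first theorem settles for convolution semigroups.

\begin{theorem}
\label{thm:semigroup}
Let $\mu_M$ be the law at time $M$ of a subordinator without killing, with
L\'evy measure $\nu$. The determinantal kernel $Q_M$ of $\mu_M$ exists for all
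$N\ge1$ and $M\ge0$ if and only if $\nu$ has a completely monotone density, that
is,
\begin{equation}
\label{CM}
\nu(\d u)=\Big(\int_{(0,\infty)}\e^{-vu}\xi(\d v)\Big)\d u
\end{equation}
for a positive measure $\xi$. In that case $Q_MQ_{M'}=Q_{M+M'}$, and no
coordinate decreases under $Q_M$. If the drift is zero, $Q_M(\tau,\cdot)$ is the
weak limit of $\exp(M{\cal L}_R)(\tau,\cdot)$ as $R\to\infty$, where
\begin{equation}
\label{gen}
{\cal L}_R=\sum_{j=1}^N\int_{(0,R]}(A_{j,v}-1)\frac{\xi(\d v)}{v}.
\end{equation}
For the gamma process, $\xi$ is Lebesgue measure on $(1,\infty)$ and $Q_1=Q$.
\end{theorem}

\pf
Assume (\ref{CM}). A drift only translates all coordinates by the same amount, so
we take it to be zero. We have
\begin{equation}
\label{finite}
\int\frac{\xi(\d v)}{v(1+v)}=\int(1-\e^{-u})\nu(\d u)<\infty,
\end{equation}
so ${\cal L}_R$ is a bounded Markov generator. Let $\mu^R_M$ be the compound
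Poisson semigroup with generator
\[
\ell_Rf(x)=\int_{(0,R]}\big(\E f(x+E/v)-f(x)\big)\frac{\xi(\d v)}{v}.
\]
Its L\'evy density is (\ref{CM}) with $\xi$ restricted to $(0,R]$. Hence
$\mu_M^R\to\mu_M$ weakly.

By Lemma \ref{lem:key}(a), ${\cal L}_R\Psi_f$ is the sum of the $N$ determinants
obtained by applying $\ell_R$ to one row. Expanding over permutations shows that
it is also the sum of those obtained by applying $\ell_R$ to one column.
Therefore $\Psi_{\mu^R_Mf}$ solves $\partial_M\Psi={\cal L}_R\Psi$ in the
supremum norm, and
\begin{equation}
\label{trunc}
\exp(M{\cal L}_R)\Psi_f=\Psi_{\mu^R_Mf}.
\end{equation}

An avalanche raises each coordinate by at most $(E_1+\cdots+E_N)/v$. By
(\ref{finite}), the sum of these bounds over a Poisson process of intensity
$NM\xi(\d v)/v$ on $(0,\infty)$ is almost surely finite. The measures
$\exp(M{\cal L}_R)(\tau,\cdot)$ are thus tight. Since $\Psi_f$ is bounded and
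continuous, (\ref{trunc}) shows that every limit point integrates it to
$\Psi_{\mu_Mf}(\tau)$. By Lemma \ref{lem:inv} the limit $Q_M(\tau,\cdot)$ exists,
and $Q_M$ is the determinantal kernel of $\mu_M$. No coordinate decreases,
because this is true before the limit. The semigroup property follows from
(\ref{detker}) and uniqueness.

For the gamma process $\nu(\d u)=u^{-1}\e^{-u}\d u$, which gives the stated
$\xi$. Since $\mu_1$ is the law of $E$, Lemma \ref{lem:key}(b) and uniqueness
give $Q_1=Q$.

Conversely, suppose that all the kernels exist. Let $\varphi_1\ge0$ be any smooth
function with compact support in $(0,\infty)$. Choose intervals as in Lemma
\ref{lem:inv}, with $I_1$ containing this support. For $k\ge2$ choose smooth
$\varphi_k\ge0$ of integral one supported in $I_k$. With $\chi_k=-\varphi_k'$ we
have $\Psi_f(\tau)=\prod_k\varphi_k(\tau_k)\ge0$. Evaluating (\ref{detker}) at
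$\tau=0$ gives
\[
\det[a_{jk}(M)]\ge0,\qquad a_{jk}(M)=\int(-\partial)^{j-1}f_k\,\d\mu_M.
\]
Here $(-\partial)^{k-1}f_k=\varphi_k$. Hence, as $M\to0$, the matrix tends to a
strictly upper triangular matrix with ones just above the diagonal. The cofactor
of $a_{j1}$ therefore tends to $0$ for $j<N$ and to $(-1)^{N-1}$ for $j=N$.
Moreover $\mu_M/M\to\nu$ vaguely on $(0,\infty)$, so that
$a_{j1}(M)/M\to\int(-\partial)^{j-1}\varphi_1\,\d\nu$. Expansion along the first
column yields
\[
0\le\lim_{M\to0}\frac1M\det[a_{jk}(M)]=\int\varphi_1^{(N-1)}\,\d\nu.
\]
Thus $(-\partial)^{N-1}\nu$ is a positive distribution on $(0,\infty)$ for every
$N$. All derivatives of $\nu$ are then measures, so $\nu$ has a smooth and
completely monotone density. Bernstein's theorem gives (\ref{CM}).
\qed

\medskip
The laws singled out by (\ref{CM}) form Bondesson's class\cite{Bondesson}. In
queueing terms, $Q$ maps the arrival times at an exponential server to the
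departure times. The identity $Q=(Q_{1/n})^n$ says that, for every $n$, this
server is equivalent to $n$ independent identical stations in series.

We can now interpolate the hopping times. Let $0=h_1\le\cdots\le h_N$ be real
numbers and put $h_{N+1}=\infty$. Define a Markov process $T(M)$, $M\ge0$, as
follows. It starts from $T(0)=0$. During $h_n\le M\le h_{n+1}$, the coordinates
$T_1,\ldots,T_n$ evolve on $W_n$ by the semigroup of Theorem
\ref{thm:semigroup} for the gamma process, and the others stay at zero.

\begin{theorem}
\label{thm:hops}
(i) If the $h_j$ are the integers (\ref{hj}), then $(T(m))_{m=0,1,2,\ldots}$ has
the joint law of the TASEP hopping times (\ref{LPP}).

(ii) For every real $M\ge h_N$ and $t_1\ge\cdots\ge t_N>0$,
\begin{equation}
\label{joint}
\P[T_k(M)\le t_k,\ 1\le k\le N]=\det[F_{k-j+1}(M-h_j+k-j;t_k)]_{j,k=1}^N.
\end{equation}
\end{theorem}

\pf
For $h_n<m\le h_{n+1}$, the recursion (\ref{LPP}) applies $Q$ to the first $n$
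coordinates and leaves the others at zero. So (i) follows from $Q_1=Q$.

For (ii), let $\mu_a$ be the gamma law of shape $a$. We claim that, for every
$f$ and $h_n\le M\le h_{n+1}$,
\begin{equation}
\label{stagger}
\E[r_1(T_1(M))\wedge\cdots\wedge r_n(T_n(M))]
=\mu_{M-h_1}r_1(0)\wedge\cdots\wedge\mu_{M-h_n}r_n(0).
\end{equation}
Each component of the wedge product is a function of the form $\Psi$ on $W_n$. By
(\ref{detker}), the left side equals the same expectation at time $h_n$, with $f$
replaced by $\mu_{M-h_n}f$. Since $T_n(h_n)=0$, the last factor becomes
$\mu_{M-h_n}r_n(0)$. The claim follows by induction on $n$.

The series (\ref{Fdef}) gives $\mu_a([0,t])=F_1(a;t)$ and
$\partial_tF_n(m;t)=F_{n-1}(m-1;t)$ for $t>0$, and $F_n(m;0)=0$ for $m>0$. Hence
\[
\partial_t^{\,j-k}\mu_a([0,t])=F_{k-j+1}(a+k-j;t),\qquad a\ge0,\ t>0.
\]
Now take $n=N$ and the functions (\ref{fk}) in (\ref{stagger}). By (\ref{cdf}) and
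(\ref{entry}), the two sides of (\ref{joint}) have the same integral against
$\prod_k\chi_k(t_k)$. They therefore agree almost everywhere, and by right
continuity they agree throughout the stated range.
\qed

\medskip
Setting all $t_k$ equal answers our question.

\begin{corollary}
\label{cor:hops}
For every initial configuration $y$, every real $M\ge y_N-y_1-N+1$ and every
$t>0$,
\[
P_y(M;t)=\P[T_1(M)\le t].
\]
In this range $P_y(M;t)$ is a distribution function in $t$ and is nonincreasing
in $M$. For the step initial condition the range is $M\ge0$.
\end{corollary}

Some restriction on $M$ is needed. For $N=2$ and $y_2-y_1=3$, the leading terms of
(\ref{Fdef}) give $P_y(1/2;t)\sim-2/(\pi t)$ as $t\to0$. For $M<h_N$, the law of
$T_1(M)$ is given instead by the determinant for the particles with $h_j\le M$.

\medskip
We now turn to a fractional number of particles, for the step initial condition.
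Since $N$ is the size of the determinant (\ref{NSdet}), we first pass to a
Fredholm determinant. It costs nothing to include more general subordinators.

Let $\xi,\eta\ge0$ be bounded measurable functions on $(0,\infty)$ that vanish on
$(0,c)$ for some $c>0$. Put
\begin{equation}
\phi_\xi(s)=\exp\Big[-\int_0^\infty\Big(\frac1v-\frac1{v+s}\Big)\xi(v)\,\d v\Big].
\end{equation}
This is the Laplace transform of $\mu_1$ when the drift is zero and the measure in
(\ref{CM}) has density $\xi$. Let $\Sigma$ be the positively oriented boundary of
the region $\{|s|\ge c/2,\ |\arg(-s)|\le\pi/4\}$, and define
\begin{align}
p_{\xi,\eta}(x)&=\frac1{2\pi i}\int_\Sigma\e^{sx}
\frac{\phi_\xi(s)}{\phi_\eta(-s)}\,\d s,\\
K(x,x')&=\int_0^\infty p_{\xi,\eta}(x+u)\,p_{\eta,\xi}(x'+u)\,\d u,\\
G_{\xi,\eta}(t)&=\det(1-K)_{L^2(t,\infty)},\qquad t>0.
\end{align}
For $s\in\Sigma$ and $v\ge c$ we have $|v\pm s|\ge(v+|s|)/3$, and so
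\begin{equation}
\label{bound}
|\log\phi_\xi(\pm s)|\le3\|\xi\|_\infty\log(1+|s|/c).
\end{equation}
Hence $p_{\xi,\eta}(t+x+u)$ is a Hilbert--Schmidt kernel on $L^2(0,\infty)$. It
is analytic in $t$ for $|\arg t|<\pi/4$, and its norm tends to zero as
$t\to+\infty$. Thus $G_{\xi,\eta}=G_{\eta,\xi}$ is well defined and real analytic
on $(0,\infty)$, and it tends to $1$ at infinity.

We write $G_{M,N}$ for the case $\xi=M{\bf 1}_{[1/2,\infty)}$,
$\eta=N{\bf 1}_{[1/2,\infty)}$, $c=1/2$. Then
\[
\frac{\phi_\xi(s)}{\phi_\eta(-s)}=\frac{(1-2s)^N}{(1+2s)^M},
\]
and $G_{M,N}(t)$ extends to an entire function of $M$ and $N$. A standard finite
rank computation (compare \cite{Johansson2010}) shows that it continues
(\ref{NSdet}).

\begin{proposition}
\label{prop:rank}
If $N$ is a positive integer, $M>0$ is real and $y_j=y_1+j-1$, then
$G_{M,N}(t)=P_y(M;t)$.
\end{proposition}

\pf
Let $g(s)=\e^{st}(1+s)^{-M}$. By Hankel's formula for $1/\Gamma$, the entry
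$F_{k-j+1}(M+k-j;t)$ is the integral of $s^{j-k-1}g(s)/2\pi i$ around
$(-\infty,0]$. Separating the residue at zero gives $P_y(M;t)=\det(U+V)$, where
\[
U_{jk}=[s^{k-j}]\,g(s),\qquad
V_{jk}=\frac1{2\pi i}\int_{\Sigma-1/2}s^{j-k-1}g(s)\,\d s.
\]
The matrix $U$ is unitriangular, and $(U^{-1})_{lj}=[s^{j-l}]\,g(s)^{-1}$.

We shift the variable by $1/2$ in $p_{\xi,\eta}$, and evaluate $p_{\eta,\xi}$ as
the residue at $-1/2$. The result is
\[
K(t+x,t+x')=-\e^{(x-x')/2}\int_0^\infty\hat p(x+u)\hat q(x'+u)\,\d u,
\]
where
\[
\hat p(x)=\frac1{2\pi i}\int_{\Sigma-1/2}s^Ng(s)\e^{sx}\,\d s,\qquad
\hat q(x)=[s^{N-1}]\,\frac{\e^{-sx}}{g(s)}.
\]
The kernel has rank at most $N$, because
\[
\hat q(x'+u)=\sum_{l,j=1}^N\frac{(-x')^{l-1}}{(l-1)!}(U^{-1})_{lj}
\frac{(-u)^{N-j}}{(N-j)!}.
\]
For ${\rm Re}\,s<0$ we have $\int_0^\infty\e^{su}(-u)^n\d u/n!=-s^{-n-1}$, and
hence
\[
\int_0^\infty\!\!\int_0^\infty\frac{(-u)^{N-j}}{(N-j)!}\,\hat p(x+u)\,
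\frac{(-x)^{k-1}}{(k-1)!}\,\d u\,\d x=V_{jk}.
\]
Therefore $G_{M,N}(t)=\det(1+U^{-1}V)=\det(U+V)$.
\qed

\medskip
We shall obtain $G_{\xi,\eta}$ as a limit of Toeplitz determinants. For a
function $w$ on the unit circle, write
\[
\langle g\rangle_w=\oint g(z)w(z)\frac{\d z}{2\pi iz},\qquad
D_n[w]=\det[\langle z^jz^{-k}\rangle_w]_{j,k=0}^{n-1},\qquad D_0[w]=1.
\]
In this determinant $z^j$ and $z^{-k}$ may be replaced by any monic polynomials of
degrees $j$ in $z$ and $k$ in $1/z$. Below, $\alpha$ and $\beta$ are bounded
measurable real functions on $(0,1)$ that vanish near $1$, and
\begin{equation}
\psi_\alpha(z)=\exp\int_0^1\frac{z\,\alpha(x)}{1+xz}\,\d x.
\end{equation}
For example, $\alpha=M{\bf 1}_{(0,a)}$ gives $\psi_\alpha(z)=(1+az)^M$. The
positivity we need comes from the following lemma.

\begin{lemma}
\label{lem:pos}
Let $r\in\{-1,0,1\}$. If $\alpha+1+r\ge0$ and $\beta+1-r\ge0$, then
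$D_n[z^r\psi_\alpha(z)\psi_\beta(1/z)]\ge0$ for all $n$.
\end{lemma}

\pf
By approximation we may assume that $\alpha$ and $\beta$ are step functions. We use
the polynomials $(1+z)^j$ and $(1+1/z)^k$, and substitute $z=(1-s)/(1+s)$ with
$s=i\theta$. Then $1+z=2/(1+s)$ and $1+1/z=2/(1-s)$, and the uniform measure on the
circle becomes $\d\theta/(\pi(1+s)(1-s))$. With $x=(v-1)/(v+1)$ we have
\[
\frac{z\,\d x}{1+xz}=\Big(\frac1{v+s}-\frac1{v+1}\Big)\d v.
\]
The entry $(j,k)$ is therefore $C2^{j+k}J_{jk}$, with a constant $C>0$ and
\begin{equation}
J_{jk}=\int_{-\infty}^\infty\frac{\phi_\kappa(s)}{(1+s)^j}\,
\frac{\phi_{\kappa'}(-s)}{(1-s)^k}\,\d\theta.
\end{equation}
Here $\kappa(v)=\alpha(x)+1+r$ and $\kappa'(v)=\beta(x)+1-r$ for $v>1$, and both
vanish for $v\le1$. They are nonnegative by hypothesis. The integrand is
$O(\theta^{-2})$.

Consider the birth process $X(u)$, started from $j$, which jumps from $m$ to $m+1$
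at rate $m+\kappa(\e^u)$. This is a Yule process with immigration at rate
$\kappa(\e^u)$. A family founded at time $u'$ has at time $u$ a geometric size with
mean $\e^{u-u'}$. Multiplied by $\e^{-u}$, this size tends in law to $\e^{-u'}E$.
Summing over the $j$ initial families and the Poisson process of immigrants, we find
by dominated convergence that $\e^{-u}X(u)$ tends in law to a variable $Y_j$ with
\[
\E\,\e^{-sY_j}=\frac1{(1+s)^j}
\exp\Big[-\int_0^\infty\frac{s\,\kappa(\e^{u})}{\e^{u}+s}\,\d u\Big]
=\frac{\phi_\kappa(s)}{(1+s)^j}.
\]
Define $Y'_k$ independently in the same way from $\kappa'$. Let $\Pi_u$ and
$\Pi'_u$ be the transition matrices of the two birth processes over $[0,u]$.
Inserting a factor $\e^{-\epsilon\theta^2}$ in $J_{jk}$, we obtain
\begin{align*}
J_{jk}&=\lim_{\epsilon\to0}\sqrt{\pi/\epsilon}\;
\E\exp\Big[-\frac{(Y_j-Y'_k)^2}{4\epsilon}\Big]\\
&=\lim_{\epsilon\to0}\lim_{u\to\infty}\sqrt{\pi/\epsilon}\sum_{m,m'\ge0}
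\Pi_u(j,m)\exp\Big[-\frac{(m-m')^2}{4\epsilon\,\e^{2u}}\Big]\Pi'_u(k,m').
\end{align*}
By the theorem of Karlin and McGregor\cite{KM}, all minors of the transition matrix
of a time-homogeneous birth process are nonnegative. The matrices $\Pi_u$ and
$\Pi'_u$ are finite products of such matrices. The Gaussian kernel also has
nonnegative minors. The Cauchy--Binet formula now gives $\det[J_{jk}]\ge0$.
\qed

\medskip
We also use the identity of Geronimo and Case\cite{GC} and Borodin and
Okounkov\cite[Theorem 1]{BOk}. It applies to $w(z)=\psi_\alpha(z)\psi_\beta(1/z)$,
because $\log w$ is analytic near the unit circle and has no constant term. It
states that
\begin{equation}
\label{BO}
D_n[w]=Z\det(1-{\cal K})_{\ell^2(\{n,n+1,\ldots\})},\qquad
{\cal K}(j,k)=\sum_{l\ge1}p^{\alpha,\beta}_{j+l}\,p^{\beta,\alpha}_{k+l},
\end{equation}
where
\[
p^{\alpha,\beta}_m=[z^m]\,\frac{\psi_\beta(-1/z)}{\psi_\alpha(-z)},\qquad
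Z=\exp\sum_{k\ge1}k\,\big([z^k]\log\psi_\alpha\big)\big([z^k]\log\psi_\beta\big).
\]

\begin{proposition}
\label{prop:toeplitz}
Let $\alpha,\beta\ge0$ and $w(z)=\psi_\alpha(z)\psi_\beta(1/z)$. The sequence
$D_n[w]/Z$ is strictly positive, nondecreasing and log-concave, and it tends to $1$.
Each term is nonincreasing in $\alpha$ and in $\beta$.
\end{proposition}

\pf
Write $D_n=D_n[w]$. The Desnanot--Jacobi identity and Lemma \ref{lem:pos} with
$r=\pm1$ give
\begin{equation}
\label{DJ}
D_n^2-D_{n+1}D_{n-1}=D_n[zw]\,D_n[w/z]\ge0.
\end{equation}
The same holds for $w^\theta$, $0\le\theta\le1$. The coefficients in (\ref{BO})
decay exponentially, uniformly in $\theta$, so that
$D_n[w^\theta]\to Z^{\theta^2}$ uniformly.

Let $S$ be the set of $\theta\in[0,1]$ for which all $D_n[w^\theta]$ are strictly
positive. It contains $0$, and it is open by the uniform convergence. For
$\theta\in S$, (\ref{DJ}) shows that the ratios $D_{n+1}[w^\theta]/D_n[w^\theta]$
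decrease to $1$. The determinants are then nondecreasing in $n$, and hence all at
least $1$. So $S$ is also closed, and $S=[0,1]$. This proves the first assertion.

Since $D_n/Z=\prod_{m\ge n}D_m/D_{m+1}$, by symmetry it remains to show that
$D_{n+1}/D_n$ is nondecreasing in $\alpha$. Let $C_n$ and $C_n^*$ be the monic
polynomials of degree $n$ with
\[
\langle C_n(z)z^{-k}\rangle_w=\langle z^kC^*_n(1/z)\rangle_w=0,\qquad0\le k<n.
\]
Then $D_{n+1}/D_n=\langle C_n(z)C_n^*(1/z)\rangle_w$. By orthogonality, the
variation of the polynomials does not contribute to the derivative of this
expression. Its derivative with respect to $\alpha$ in a direction $\delta\ge0$ is
thus $\int\delta(x)B(x)\,\d x$, where
\[
B(x)=\Big\langle\frac{C_n(z)C_n^*(1/z)}{x+1/z}\Big\rangle_w
=C_n^*(-x)\Big\langle\frac{C_n(z)}{x+1/z}\Big\rangle_w.
\]
The second equality holds because $(C_n^*(1/z)-C_n^*(-x))/(x+1/z)$ is a polynomial
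in $1/z$ of degree less than $n$. The two factors are
\begin{align*}
C_n^*(-x)&=(-1)^nD_n[(x+1/z)w]/D_n,\\
\Big\langle\frac{C_n(z)}{x+1/z}\Big\rangle_w&=(-1)^nD_{n+1}[w/(x+1/z)]/D_n.
\end{align*}
The first is Heine's formula. For the second, compute $D_{n+1}[w/(x+1/z)]$ with the
polynomials $1,z,\ldots,z^{n-1},C_n(z)$ in the rows, and $1$ and $(x+1/z)z^{-k}$,
$0\le k<n$, in the columns. Only the first entry of the last row survives.

Finally, $x+1/z=z^{-1}(1+xz)$. The two symbols are therefore those of Lemma
\ref{lem:pos} with $(r,\alpha)$ replaced by $(-1,\alpha+{\bf 1}_{(0,x)})$ and by
$(1,\alpha-{\bf 1}_{(0,x)})$. Both satisfy its hypothesis, and so $B(x)\ge0$.
\qed

\medskip
By Gessel's theorem (see \cite{BOk}), $D_n[w]/Z$ is the mass that a Schur measure
gives to the partitions whose first row is at most $n$. This measure is signed in
general. For instance, when $w=(1+az)^{1/2}(1+a/z)^{3/2}$ the partition $(1,1)$ has
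negative weight. The proposition says that the first row still has a probability
distribution. Taking the scaling limit gives our last theorem.

\begin{theorem}
\label{thm:both}
Let $\xi,\eta\ge0$ be bounded, measurable and zero near the origin. On $(0,\infty)$
the function $G_{\xi,\eta}$ is strictly positive, nondecreasing and log-concave, and
it tends to $1$ at infinity. For each $t>0$ it is nonincreasing in $\xi$ and in
$\eta$.
\end{theorem}

\pf
For $L>c$ put $\xi_L=\xi{\bf 1}_{(0,L)}$, $\eta_L=\eta{\bf 1}_{(0,L)}$ and
\begin{equation}
\label{ab}
\alpha(x)=\xi\Big(L\frac{1-x}{1+x}\Big),\qquad
\beta(x)=\eta\Big(L\frac{1-x}{1+x}\Big).
\end{equation}
With $z=(L-s)/(L+s)$, the substitution $x=(L-v)/(L+v)$ gives
\[
\log\psi_\alpha(-z)=\int_0^L\Big(\frac1{v+L}-\frac1{v+s}\Big)\xi(v)\,\d v.
\]
Thus $\psi_\alpha(-z)$ is a constant multiple of $1/\phi_{\xi_L}(s)$, and
$\psi_\beta(-1/z)$ is a constant multiple of $1/\phi_{\eta_L}(-s)$. The constants
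cancel in ${\cal K}$, so we omit them. For $m\ge1$ we then have
\begin{equation}
\label{pm}
\frac L2\,p_m^{\alpha,\beta}=\frac1{2\pi i}\int_{-i\infty}^{i\infty}
\Big(\frac{L+s}{L-s}\Big)^{m-1}\frac{\phi_{\xi_L}(s)}{\phi_{\eta_L}(-s)}\,
\frac{\d s}{(1-s/L)^2}.
\end{equation}
In the left half plane the integrand is analytic off $[-L,-c]$, and it is
$O(s^{-2})$ at infinity. We may therefore integrate over the boundary of
$\{c/2\le|s|\le2L,\ |\arg(-s)|\le\pi/4\}$ instead.

On this contour $|v\pm s|\ge(v+|s|)/3$ for $c\le v\le L$, so (\ref{bound}) holds for
$\xi_L$ and $\eta_L$. Moreover $|1-s/L|\ge1$, and
\[
\Big|\frac{L+s}{L-s}\Big|\le\exp\frac{2L\,{\rm Re}\,s}{L^2+|s|^2}
\le\exp\Big(-\frac{|s|}{4L}\Big).
\]
The integrand is thus at most $(1+|s|/c)^C\exp(-(m-1)|s|/(4L))$, with $C$
independent of $L$. By dominated convergence, (\ref{pm}) tends to $p_{\xi,\eta}(x)$
when $L\to\infty$ and $2m/L\to x>0$. For fixed $t>0$ and large $L$, it is also
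bounded by $C_t\e^{-c'm/L}$ for all $m\ge tL/4$, where $c'>0$. The same statements
hold with $\xi$ and $\eta$ exchanged.

Now let $L\to\infty$ and $2n/L\to t>0$. The operator in (\ref{BO}) is the product of
the two Hankel matrices $(p_{n+1+j+l})_{j,l\ge0}$. We regard them as operators on
$L^2(0,\infty)$ with the step kernels
\[
\frac L2\,p_{n+1+\lfloor Lx/2\rfloor+\lfloor Lu/2\rfloor}.
\]
By the preceding estimates, these converge in Hilbert--Schmidt norm to
$p_{\xi,\eta}(t+x+u)$ and $p_{\eta,\xi}(t+x+u)$. Their product converges in trace
norm, and hence
\[
D_n[w]/Z\longrightarrow G_{\xi,\eta}(t).
\]
All the assertions except strict positivity now follow from Proposition
\ref{prop:toeplitz}. If the nonnegative, nondecreasing function $G_{\xi,\eta}$
vanished at some $t_0>0$, it would vanish on $(0,t_0]$. This is impossible, since it
is real analytic and tends to $1$.
\qed

\begin{corollary}
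\label{cor:both}
For all real $M,N>0$, the function $G_{M,N}=G_{N,M}$ is the distribution function of
a nonnegative random variable. It is log-concave, has no zero on $(0,\infty)$, and is
nonincreasing in $M$ and in $N$. For integer $N$ it is the distribution function of
$T_1(M)$ with the step initial condition.
\end{corollary}

\noindent
This follows from Theorem \ref{thm:both}, Proposition \ref{prop:rank} and Corollary
\ref{cor:hops}.

In this case (\ref{ab}) gives the symbol $(1+az)^M(1+a/z)^N$, with
$a=(2L-1)/(2L+1)$. Then ${\cal K}$ is the hypergeometric kernel of the
$z$-measures\cite[Example 3]{BOk}, whose scaling limit is the Whittaker
kernel\cite{BOl}. The Fredholm determinant of that kernel is a Painlev\'e V tau
function\cite{BD}. Corollary \ref{cor:both} shows that it remains a distribution
function outside the parameter range in which the $z$-measures are positive. For
log-concavity in ensembles that are probability measures, see \cite{BKM}.

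In summary, the analytic continuation of \cite{NS} describes an actual stochastic
process. One hop of TASEP is generated by a continuum of avalanches. Stopping them at
a real value of $M$ gives the continued formula for any initial configuration, as long
as $M\ge y_N-y_1-N+1$. For the step initial condition, the one-point law stays a
probability law when the number of particles is real as well. When neither $M$ nor $N$
is an integer, we have not constructed a particle dynamics, and we have not treated
other initial conditions.

\end{document}
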